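# A Short Proof of the $T^{3/4}$ Lower Bound for Smoothed Bilateral Trade

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit repeated bilateral trade against a $\sigma$-smooth adversary, where the learner posts one price to the seller and one to the buyer and sees who accepts. Cesa-Bianchi, Cesari, Colomboni, Fusco and Leonardi proved that every algorithm has regret at least $T^{3/4}/50^3$ when $\sigma\le 1/9$ and $T\ge 8008$. We give a short, self-contained proof that holds for every horizon and has a better constant. Our hard instances are perturbations of the uniform distribution on a parallelogram. They are analyzed without computing the expected gain from trade and without an auxiliary learning problem. A small variation gives the same rate for every $\sigma<1$.

## 1 Introduction

In bilateral trade, an intermediary tries to arrange a sale between a seller and a buyer whose valuations it does not know. In the repeated version (Cesa-Bianchi et al., 2021), it meets a fresh pair of agents in each of $T$ rounds and has to learn good prices from their reactions. It may not subsidize a trade, so its prices lie in $\mathcal U=\{(p,q):0\le p\le q\le 1\}$.

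> **Learning protocol with two prices and two-bit feedback.** For $t=1,\dots,T$:
> 1. The adversary picks a distribution on $[0,1]^2$, from which hidden valuations $(S_t,B_t)$ are drawn.
> 2. The learner picks $(P_t,Q_t)\in\mathcal U$, possibly at random, and offers $P_t$ to the seller and $Q_t$ to the buyer.
> 3. The learner observes only $Z_t=\big(\mathbb I\{S_t\le P_t\},\,\mathbb I\{Q_t\le B_t\}\big)$.

The reward is the gain from trade
$$\mathrm{GFT}_t(p,q)=\big((B_t-q)+(p-S_t)\big)\,\mathbb I\{S_t\le p,\ q\le B_t\}.$$

**Definition 1** (Haghtalab et al., 2021). A distribution on $[0,1]^2$ is *$\sigma$-smooth* if it has a density bounded by $1/\sigma$. An adversary is $\sigma$-smooth if it only picks such distributions.

The regret of an algorithm $\mathcal A$ is
$$R_T(\mathcal A)=\sup\ \max_{(p,q)\in\mathcal U}\ \mathbb E\Big[\sum_{t=1}^T\big(\mathrm{GFT}_t(p,q)-\mathrm{GFT}_t(P_t,Q_t)\big)\Big],$$
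where the supremum ranges over $\sigma$-smooth adversaries. We only need i.i.d. adversaries, and we may credit the learner with the whole surplus of each trade.

**Observation 1.** Let the valuations be i.i.d. copies of a $\sigma$-smooth pair $(S,B)$, and let
$$G(p,q)=\mathbb E\big[(B-S)\,\mathbb I\{S\le p,\ q\le B\}\big].$$
Then
$$R_T(\mathcal A)\ \ge\ \mathbb E\Big[\sum_{t=1}^T\big(\max_{\mathcal U}G-G(P_t,Q_t)\big)\Big],\tag{1}$$
and every summand is nonnegative.

Indeed, on $\mathcal U$ we have $\mathbb E[\mathrm{GFT}_t(p,q)]\le G(p,q)\le G(p,p)=\mathbb E[\mathrm{GFT}_t(p,p)]$, and $(P_t,Q_t)$ is independent of $(S_t,B_t)$. We bound the right-hand side of (1), so our results also hold under the other common convention, in which a trade is worth $B_t-S_t$.

### 1.1 Overview of results

The main theorem of Cesa-Bianchi et al. (2023, Theorem 3) says that $R_T(\mathcal A)\ge T^{3/4}/50^3$ for every $\mathcal A$, provided that $\sigma\le1/9$ and $T\ge8008$. (The arXiv statement misprints $T^{3/4}$ as $T$. The proof there has the intended exponent.) The bound matches the guarantee of their Blind-Exp3 algorithm up to logarithmic factors. We prove the following.

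- For $\sigma\le 1/9$ and every $T\ge1$, the regret is at least $T^{3/4}/36^3$ (Theorem 1). This contains their theorem. The only outside tools are Pinsker's inequality and the chain rule for the Kullback–Leibler divergence.
- For every $\sigma<1$, the regret is $\Omega\big((1-\sigma)^2T^{3/4}\big)$ (Theorem 2). This extension is not needed for Theorem 1.

| Step | Cesa-Bianchi et al. (2023) | This paper |
|---|---|---|
| Base density | Six squares, a rational function, a logarithmic normalization | Uniform on a parallelogram |
| Interval of optimal prices | Five-case formula for the expected gain | One-line conditioning |
| Effect of a perturbation on the gain | A spike and a second-order bump elsewhere | None outside one narrow strip |
| Feedback | Simulation theorem and reduction to a $2K$-action game | A four-term $\chi^2$ bound |

*Table 1: The two proofs, step by step.*

### 1.2 Technical challenges and our techniques

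We keep the plan of Cesa-Bianchi et al. (2023). Under a base distribution, a whole interval of prices is optimal. A perturbation raises the gain by order $1/K$ in one of $K$ subintervals, and it can be detected only by posting prices that incur constant regret. Testing one subinterval takes order $K^2$ rounds. The learner therefore loses order $\min\{K^3,T/K\}$, which is $T^{3/4}$ for $K\approx T^{1/4}$. The work lies in realizing this plan with bounded densities.

**The plateau.** We draw the seller's valuation uniformly and add an independent surplus $D$ to get the buyer's. A single price $p$ then yields a trade exactly when the seller's valuation lies in $[p-D,p]$. Away from the boundary, the probability of this event does not depend on $p$. The expected gain is thus flat, and no density has to be tuned.

**The perturbation.** The original proof uses a $2\times2$ checkerboard of signs, which preserves both marginals. We place that checkerboard next to its mirror image, so that the signs along the seller's axis read $+,-,-,+$. This pattern is orthogonal to every affine function of $s$, and the surplus $b-s$ is such a function. Hence neither the gain nor the feedback changes unless the seller's price cuts through the pattern.

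**The feedback structure.** All perturbations lie in one square in the interior of the support. The four squares touching its corners give each feedback outcome constant probability, which is all that a $\chi^2$ bound needs. One of them also gives the cost of exploration.

### 1.3 Additional related works

The journal version of the source paper is Cesa-Bianchi et al. (2024). Later lower bounds concern learners that may subsidize some trades. Bernasconi et al. (2024) obtain $\Omega(T^{5/7})$ under global budget balance from finitely supported instances. They already avoid the reduction to feedback graphs, so analyzing the two-bit feedback directly is not new. Neither is the device of reserving constant mass for each feedback outcome.

The closest later result is due to Chen et al. (2025, Section 5). They prove $\Omega(T^{3/4})$ under global budget balance for discrete valuations and then modify the instances to have bounded density. This gives a second proof of the rate for sufficiently small $\sigma$. Lunghi et al. (2025) obtain a trade-off between regret and budget violation by doubling the gadget of Bernasconi et al., and Ma et al. (2026) adapt the construction of Chen et al. to budgets that earn interest. These works cover a larger class of learners than we do. Our proof has no discrete stage, no smoothing step and no budget accounting. We claim no priority for diagonal symmetry by itself: as we recall it, the instances of Chen et al. also place atoms along lines parallel to the diagonal.

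Our last step, averaging Pinsker's inequality over the alternatives, is the classical argument of Auer et al. (2002), and it also closes the original proof. Lower bounds driven by costly observations go back to apple tasting (Helmbold et al., 2000) and appear for feedback graphs in Alon et al. (2015).

## 2 A $T^{3/4}$ lower bound: two bits and two prices

**Theorem 1.** *Let $\sigma\le1/9$ and $T\ge1$. In repeated bilateral trade against a $\sigma$-smooth adversary, every algorithm $\mathcal A$ with two prices and two-bit feedback satisfies*
$$R_T(\mathcal A)\ \ge\ \frac{T^{3/4}}{36^3}\ \ge\ \frac{T^{3/4}}{50^3}.$$
*This holds even if the adversary is required to be i.i.d.*

We define the adversaries in Section 2.1, study a single round in Section 2.2, and sum over the rounds in Section 2.3.

### 2.1 The hard family of adversaries

Set $K=\lceil 2T^{1/4}\rceil$, so that $2\le 2T^{1/4}\le K\le 3T^{1/4}$.

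**The base distribution.** Let $S$ be uniform on $[0,0.6]$, let $D$ be independent of $S$ and uniform on $[0,0.4]$, and put $B=S+D$. The density $f_0$ of $(S,B)$ equals $\rho=25/6$ on the parallelogram
$$\Pi=\{(s,b):0\le s\le0.6,\ \ 0\le b-s\le0.4\}\subseteq[0,1]^2$$
and vanishes elsewhere.

Let $I=[0.4,0.5)$ and $J=[0.6,0.7)$, and note that $I\times J\subseteq\Pi$. Table 2 names the four open squares that touch $I\times J$ at its corners. The squares $C_{10}$ and $C_{01}$ lie in $\Pi$, so each has probability $\rho/100=1/24$. Exactly half of $C_{00}$ and half of $C_{11}$ lie in $\Pi$.

| | $s\in(0.3,0.4)$ | $s\in I$ | $s\in(0.5,0.6)$ |
|---|:-:|:-:|:-:|
| $b\in(0.7,0.8)$ | $C_{11}$, probability $1/48$ | | $C_{01}$, probability $1/24$ |
| $b\in J$ | | $I\times J$ | |
| $b\in(0.5,0.6)$ | $C_{10}$, probability $1/24$ | | $C_{00}$, probability $1/48$ |

*Table 2: If the prices lie in $I\times J$ and the valuations lie in $C_{ij}$, the feedback is $(i,j)$.*

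**The perturbations.** Split $I$ into $K$ half-open intervals $I_1,\dots,I_K$ of equal length. Let $\varphi_k$ equal $+1,-1,-1,+1$ on the four successive quarters of $I_k$. Let $\psi$ equal $-1$ on the lower half of $J$ and $+1$ on the upper half. Both functions vanish elsewhere. For $k\in[K]=\{1,\dots,K\}$, define
$$f_k(s,b)=f_0(s,b)+\rho\,\varphi_k(s)\,\psi(b).$$
In words, $I_k\times J$ is cut into eight equal tiles, which gain or lose mass $\delta$ according to the pattern
$$\begin{matrix}+&-&-&+\\ -&+&+&-\end{matrix}\qquad\qquad\text{where}\quad \delta=\rho\cdot\frac1{40K}\cdot\frac1{20}=\frac1{192K}.$$
Each of $f_0,\dots,f_K$ integrates to $1$ and takes values in $[0,2\rho]$. Since $2\rho<9$, they are all $\sigma$-smooth densities.

Adversary $k\in\{0,\dots,K\}$ draws the valuations i.i.d. from $f_k$. We write $G_k$ for its function $G$ in Observation 1, and $\mu_k^{p,q}$ for the law of the feedback when the prices are $(p,q)$.

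### 2.2 Gain and feedback in a single round

Let $\Gamma=\max_{\mathcal U}G_0$.

**Claim 1** (Plateau and cost of exploration). *If $p\in I$, then $G_0(p,p)=\Gamma$. If $(p,q)\in I\times J$, then $G_0(p,q)\le\Gamma-1/120$.*

*Proof.* For every $(p,q)\in\mathcal U$,
$$G_0(p,q)\le G_0(p,p)=\mathbb E\big[D\cdot\mathbb P(p-D\le S\le p\mid D)\big]\le\frac{\mathbb E[D^2]}{0.6}.$$
For $p\in I$ the last step is an equality, because $[p-D,p]\subseteq[0,0.6]$. This proves the first assertion.

Now let $(p,q)\in I\times J$. Passing from $(p,p)$ to $(p,q)$ only removes trades, all of nonnegative surplus, and it removes every trade in $C_{10}$. That square has probability $1/24$ and mean surplus $0.2$, so the loss is at least $1/120$. ∎

**Claim 2** (Cost of suboptimality). *Let $k\in[K]$. If $(p,q)\in\mathcal U$ and $p\notin I_k$, then $G_k(p,q)\le\max_{\mathcal U}G_k-\delta/20$.*

*Proof.* The function $\varphi_k$ has integral zero and is symmetric about the midpoint of $I_k$, so it is orthogonal to every affine function. If $p\notin I_k$, then for each $b$ the map $s\mapsto(b-s)\,\mathbb I\{s\le p,\ q\le b\}$ is affine on $I_k$. Hence $G_k(p,q)=G_0(p,q)\le\Gamma$.

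Let $v$ be the right endpoint of the first quarter of $I_k$. Of the eight tiles, the prices $(v,v)$ trade on the two leftmost ones. There the perturbation moves mass $\delta$ upward by $1/20$. By Claim 1,
$$G_k(v,v)=G_0(v,v)+\delta/20=\Gamma+\delta/20.\qquad∎$$

**Claim 3** (Two-bit feedback). *For all $k\in[K]$ and $(p,q)\in\mathcal U$,*
$$\mathcal D_{\mathrm{KL}}\big(\mu_0^{p,q},\mu_k^{p,q}\big)\le192\,\delta^2\cdot\mathbb I\{(p,q)\in I_k\times J\}.$$

*Proof.* The four outcomes correspond to the four quadrants at $(p,q)$. Since $\varphi_k$ and $\psi$ have integral zero, the perturbation changes the probability of each quadrant by
$$\pm\,\rho\int_0^p\varphi_k(s)\,\mathrm ds\int_0^q\psi(b)\,\mathrm db .$$
This vanishes unless $(p,q)\in I_k\times J$. In that case its absolute value is at most $\rho\cdot\frac1{40K}\cdot\frac1{20}=\delta$. Moreover, each quadrant then contains one of the unperturbed squares $C_{ij}$, so it has probability at least $1/48$ under $f_k$. Dropping superscripts and using $\ln x\le x-1$,
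$$\sum_{z\in\{0,1\}^2}\mu_0(z)\ln\frac{\mu_0(z)}{\mu_k(z)}\ \le\sum_{z\in\{0,1\}^2}\frac{\big(\mu_0(z)-\mu_k(z)\big)^2}{\mu_k(z)}\ \le\ 4\cdot48\,\delta^2.\qquad∎$$

### 2.3 Summing over the rounds

Write $R=R_T(\mathcal A)$, and let $U$ be the random seed of $\mathcal A$. Let $\mathbb P^k$ be the law of $(U,Z_1,\dots,Z_T)$ against adversary $k$, and let $\mathbb E^k$ be the corresponding expectation. For $k\in[K]$, define
$$M_k=\#\{t:P_t\in I_k\},\qquad N_k=\#\{t:(P_t,Q_t)\in I_k\times J\}.$$
Applying (1) to adversary $0$ with Claim 1, and to adversary $k$ with Claim 2, gives
$$R\ge\frac1{120}\sum_{k=1}^K\mathbb E^0[N_k]\qquad\text{and}\qquad R\ge\frac\delta{20}\big(T-\mathbb E^k[M_k]\big)\quad\text{for all }k\in[K].\tag{2}$$

The seed has the same law against every adversary. Given $(U,Z_1,\dots,Z_{t-1})$, the prices of round $t$ are determined, and $Z_t$ has law $\mu_k^{P_t,Q_t}$ under $\mathbb P^k$. The chain rule for the divergence (see Lattimore and Szepesvári, 2020, Chapters 14–15) and Claim 3 therefore give
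$$\mathcal D_{\mathrm{KL}}(\mathbb P^0,\mathbb P^k)=\sum_{t=1}^T\mathbb E^0\Big[\mathcal D_{\mathrm{KL}}\big(\mu_0^{P_t,Q_t},\mu_k^{P_t,Q_t}\big)\Big]\le192\,\delta^2\,\mathbb E^0[N_k].$$
Summing over $k$ and using the first inequality in (2),
$$\sum_{k=1}^K\mathcal D_{\mathrm{KL}}(\mathbb P^0,\mathbb P^k)\le192\,\delta^2\cdot120R\le\frac R{K^2}.\tag{3}$$

Pinsker's inequality states that total variation distance is at most $\sqrt{\mathcal D_{\mathrm{KL}}/2}$ (Tsybakov, 2009, Lemma 2.5). As $0\le M_k\le T$, it yields
$$\mathbb E^k[M_k]\le\mathbb E^0[M_k]+T\sqrt{\mathcal D_{\mathrm{KL}}(\mathbb P^0,\mathbb P^k)/2}.$$
Insert this into the second inequality in (2) and average over $k$. Using $\sum_kM_k\le T$, the concavity of the square root, and (3), we obtain
$$R\ \ge\ \frac{\delta T}{20}\left(1-\frac1K-\sqrt{\frac R{2K^3}}\right).$$
If $R\le T^{3/4}$, then $R\le K^3/8$, and the bracket is at least $1-\frac12-\frac14=\frac14$. In all cases, therefore,
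$$R\ \ge\ \min\Big\{T^{3/4},\ \frac{\delta T}{80}\Big\}.\tag{4}$$
Finally,
$$\frac{\delta T}{80}=\frac T{15360\,K}\ge\frac{T^{3/4}}{46080}\ge\frac{T^{3/4}}{36^3}.$$
This proves Theorem 1. ∎

## 3 A $T^{3/4}$ lower bound: every $\sigma<1$

A $1$-smooth adversary must use the uniform distribution, against which the price $1/2$ has zero regret. This is the only value of $\sigma$ that escapes the lower bound.

**Theorem 2.** *Let $\sigma\in(0,1)$ and $T\ge1$. Even against i.i.d. $\sigma$-smooth adversaries, every algorithm $\mathcal A$ with two prices and two-bit feedback satisfies*
$$R_T(\mathcal A)\ge\frac{(1-\sigma)^2}{2\cdot10^6}\,T^{3/4}.$$

*Proof.* Let $r=(1-\sigma)/10$ and $w=\frac12-r\in(0.4,0.5)$. Take $f_0$ to be the uniform density on
$$\Omega=\{(s,b)\in[0,1]^2:b-s\le w\}\ \cup\ \big([0,w]\times[1-w,1]\big).$$
This set contains $\Pi$. It is the unit square with two triangles removed, each of area $2r^2$.

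Keep $K$, $J$, $\psi$ and the squares $C_{ij}$. Shrink $I$ to $[w,0.5)$, define $I_k$ and $\varphi_k$ from it as before, and put $f_k(s,b)=f_0(s,b)+r\,\varphi_k(s)\psi(b)$. Since $f_0\ge1$ on $I\times J$, each $f_k$ is a density, and
$$f_k\le\frac{1+r}{1-4r^2}\le\frac1{1-2r}\le\frac1\sigma .$$
Each tile now gains or loses mass
$$\delta=r\cdot\frac r{4K}\cdot\frac1{20}=\frac{r^2}{80K}\le\frac1{8000K}.$$

We next check the plateau. The part of $\Omega$ that trades at $(p,p)$ is contained in the disjoint union of
$$\{(s,b)\in\mathbb R^2:s\le p\le b,\ b-s\le w\}\qquad\text{and}\qquad\{(s,b)\in\Omega:b-s>w\}.$$
It equals this union when $p\in[w,1-w]$. On both sets $b-s\ge0$. Changing $p$ translates the first set along the diagonal, which preserves the integral of $b-s$, and it leaves the second set fixed. So $G_0(p,p)=\max_{\mathcal U}G_0$ for all $p\in I$.

Since $f_0\ge1$ on $\Pi$, each $C_{ij}$ has probability at least $1/200$, and $C_{10}$ has probability at least $1/100$. The arguments of Section 2.2 thus give Claim 1 with $1/500$ in place of $1/120$, Claim 2 unchanged, and Claim 3 with $800$ in place of $192$.

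As $800\,\delta^2\cdot500\le1/K^2$, the outer inequality in (3) still holds, and hence so does (4). To conclude,
$$\frac{\delta T}{80}=\frac{r^2T}{6400K}\ge\frac{r^2\,T^{3/4}}{19200}\ge\frac{(1-\sigma)^2}{2\cdot10^6}\,T^{3/4}.\qquad∎$$

## 4 Conclusions and open problems

The $T^{3/4}$ rate already arises next to a very plain market, in which the seller's valuation is uniform and the buyer's exceeds it by an independent uniform amount. Together with the upper bound of Cesa-Bianchi et al. (2023, Theorem 4), Theorem 2 shows that the minimax regret is $\widetilde\Theta(T^{3/4})$ for every fixed $\sigma\in(0,1)$.

We have not determined the optimal dependence on $\sigma$ at either end of this range. It would also be interesting to find an equally plain instance for global budget balance, where the learner may post $p>q$ and the inequality $G(p,q)\le G(p,p)$ can fail.

## References

- N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.
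- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.
- M. Bernasconi, M. Castiglioni, A. Celli, and F. Fusco. No-regret learning in bilateral trade via global budget balance. *STOC*, 2024. arXiv:2310.12370.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi. A regret analysis of bilateral trade. *EC*, 2021. arXiv:2102.08754.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi. Repeated bilateral trade against a smoothed adversary. *COLT*, PMLR 195:1095–1130, 2023. Theorem numbers refer to arXiv:2302.10805.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi. Regret analysis of bilateral trade with a smoothed adversary. *Journal of Machine Learning Research*, 25(234):1–36, 2024.
- H. Chen, Y. Jin, P. Lu, and C. Zhang. Tight regret bounds for fixed-price bilateral trade. arXiv:2504.04349, 2025.
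- N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.
- D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161(2):85–139, 2000.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. Lunghi, M. Castiglioni, and A. Marchesi. Better regret rates in bilateral trade via sublinear budget violation. arXiv:2507.11419, 2025.
- M. Ma, H. Song, and Y. Tong. Optimal online learning in bilateral trade through interest. arXiv:2611.01999, 2026.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
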